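# DATA-DRIVEN PRONTO under Fast Sampling: Mesh-Independent Accuracy and the Price of Input Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** DATA-DRIVEN PRONTO optimizes a trajectory of an unknown plant by fitting one linear model per time step to a few dithered experiments. We ask what happens when the sampling period $h$ tends to zero and the number of experiments stays fixed. We consider smooth plants with $n$ states and $m$ inputs near a uniformly strongly convex local minimum, fixed linear tracking gains, and Brownian disturbances of intensity $\sigma$. The initial state and the input receive centred random dithers with amplitudes $\sqrt h\,\delta_u\le\delta_x\le\delta_u$. With $n+m+2$ dithered experiments per iteration, the algorithm reaches, with high probability, an accuracy of order
$$\delta_x+\kappa\,\delta_u^2/\delta_x+\sigma/(\delta_u\sqrt h)$$
whenever this quantity is small. Here $\kappa$ bounds the curvature of the dynamics in the input, and the constants do not depend on $h$. Thus, for undisturbed control-affine plants, the error can vanish with $h$ at any fixed input amplitude. For undisturbed plants with nondegenerate input curvature and Gaussian dithers, the middle term is attained when $\delta_u^2\ll\delta_x\ll\delta_u$, so the error can persist although both amplitudes vanish. Central differences remove this effect.

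## I. Introduction

The projection operator method PRONTO [2] was conceived for continuous-time optimal control. Its model-free version, DATA-DRIVEN PRONTO, due to Borghesi, Sforni and Notarstefano [1], works on a sampled plant. It perturbs the initial state and the input, records a few closed-loop experiments, and estimates the Jacobians at each sampling instant by a separate regression. For a fixed discrete-time system and well-conditioned data, [1] gives an ultimate error bound that vanishes with the dither amplitudes.

Does the method survive a return to continuous time? There are two reasons for doubt. First, the number of regressions grows like $1/h$, while each one keeps the same few samples. Second, white input dither of amplitude $\delta_u$ spreads the state only by $\delta_u\sqrt h$. Unless the initial state is displaced by much more, the condition number used in [1] grows like $1/h$.

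Disturbances push the user into this ill-conditioned regime. In one step the dither moves the state by $h\delta_u$, and a Brownian disturbance moves it by $\sigma\sqrt h$. The input dither must therefore grow as $h$ decreases, while the state dither must stay small.

*Regression of local models.* Fitted time-varying linearizations are also used in [3], [4]. Deterministic regression bounds divide a Taylor remainder by the smallest singular value of the data [5]. The trade-off between nonlinearity and noise is analyzed in [6] for one-step experiments with arbitrary state resets. Pfrommer et al. [7] prove polynomial sample complexity for a related method on sampled continuous-time plants. They also learn the feedback gains, and they treat measurement noise but not process noise. Their batches grow with the required accuracy.

*Vanishing sampling periods.* Mesh independence is classical for Newton methods with exact derivatives [8], [9]. Fast dither averages the vector field [10], and rates for randomly sampled policies are given in [11]. The closest idea is due to Munos [12]. For deterministic plants, he obtains a policy gradient that is consistent as $h\to0$ by regressing on the fluctuations caused by a randomized policy. His regression pools neighbouring instants of one trajectory. The estimates studied here need not be accurate at any single instant, and only their products converge.

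*Article Contribution.* Under the assumptions of Sections II and III, we prove the following.

1. Theorem 1 gives a local error bound with constants independent of $h$. It allows process noise and assumes neither controllability nor well-conditioned data. For control-affine plants, it tolerates input dithers as large as $\delta_x/\sqrt h$.
2. Theorem 2 shows that the term $\delta_u^2/\delta_x$ is the true order of the error when the input Laplacian of the dynamics, paired with the costate, is nondegenerate. It concerns Gaussian dithers, no disturbances, and $\delta_u^2\ll\delta_x\ll\delta_u$. In that range, reducing the state dither makes the result worse.
3. With three derivatives, running the experiments in opposite pairs replaces both nonlinear error terms by $\delta_u^2$, uniformly in $h$ (Theorem 1).

For control-affine plants, Theorem 1 yields accuracy $O(\sqrt\sigma)$ from $O(\log(1/\sigma))$ runs on every fine mesh. Over the $C^2$ class considered, this is optimal for that number of runs up to a factor $\log^{1/4}(1/\sigma)$ (Proposition 1).

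Section II sets up the problem and Section III states the results. Section IV proves the theorems from intermediate lemmas, Section V gives an example, and Section VI concludes. The remaining proofs are in the Appendix.

*Notation.* We write $|\cdot|$ for Euclidean and operator norms, $s_{\min}$ for the smallest singular value, $Z^\dagger$ for the pseudoinverse and $Z_{i,\cdot}$ for a row. Input sequences carry the inner product $\langle u,v\rangle=h\sum_tu_t^\top v_t$ and its norm $\|\cdot\|$. Gradients and Hessians with respect to input sequences refer to this inner product. State sequences carry $\|x\|_\infty=\max_t|x_t|$. The letter $C$ denotes constants that depend only on $n,m$, the number of experiments $L$ and the constant $c$ below. The symbols $O_p,o_p$ denote orders in probability.

## II. Problem Setup and Preliminaries

### A. Sampled optimal control

Let $h=1/T$. A *run* is one execution of the unknown plant
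$$x_{t+1}=x_t+hF_t(x_t,u_t)+\sigma\sqrt h\,\xi_t,\qquad t=0,\dots,T-1,\tag{1}$$
where $x_t\in\mathbb R^n$ is measured exactly and $u_t\in\mathbb R^m$. The $\xi_t$ are standard Gaussian vectors, independent across times and runs. The known cost is
$$\ell(x,u)=h\sum_{t<T}\ell_t(x_t,u_t)+\ell_T(x_T).$$
Let $J(u)$ be its value on the undisturbed trajectory starting at $x_{\rm init}$. We seek a local minimizer of $J$. All problem data may depend on $h$, provided the following bounds hold with one constant $c\ge2$.

**Assumption 1 (Regularity).** The functions $F_t,\ell_t$ are $C^2$, and for some $\kappa\in[0,c]$,
$$|F_t|,\ |\partial_xF_t|,\ |\partial^2_{xx}F_t|\le c(1+|x|+|u|),\qquad |\partial_uF_t|,\ |\partial^2_{xu}F_t|\le c,\qquad |\partial^2_{uu}F_t|\le\kappa .$$
Moreover, $|x_{\rm init}|\le c$, $|\nabla\ell_t(0)|\le c$ and $I/c\preceq\nabla^2\ell_t\preceq cI$ for $t\le T$.

**Assumption 2 (Uniform local convexity).** There is $u^\star$ with $\|u^\star\|\le c$ and $\nabla J(u^\star)=0$ such that $\nabla^2J(u)\succeq I/c$ whenever $\|u-u^\star\|\le1/c$.

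The next assumption is used only where stated.

**Assumption 3 (Third derivatives).** The $F_t$ are $C^3$, with third derivatives bounded by $c(1+|x|+|u|)$.

**Remark 1.** Consider a control-affine plant $\dot x=f_0(x)+f_1(x)u$, with $f_0,f_1$ and their first two derivatives bounded. Its Euler model has $\kappa=0$. Its exact zero-order-hold model is the time-one flow of $hf_0+f_1v$ with $v=hu$. If $v$ is smoothly saturated beyond $|v|=1$, this model satisfies the bounds on $F_t$ with $\kappa=O(h)$.

### B. The projection operator

We use the standard tracking law $u_t=\mu_t+K_t(\alpha_t-x_t)$ for a reference curve $(\alpha,\mu)$. The gains are fixed across iterations and bounded independently of $h$. Every run in [1] starts at $\alpha_0$, so we may take $K_0=0$.

In the variable $u_t'=u_t+K_tx_t$, the closed loop is a plant of the form (1) driven by $u_t'=\mu_t+K_t\alpha_t$. This substitution preserves Assumptions 1 and 3, with the same $\kappa$ and a larger $c$. It commutes with the linear-quadratic step. It also commutes with the regression whenever the regressors have full row rank, which holds on all the events used below.

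We therefore work in these coordinates and drop the prime. In particular, $J$ in Assumption 2 is the cost composed with the projection operator.

## III. DATA-DRIVEN PRONTO under Fast Sampling

### A. The algorithm

At each iteration, draw fresh matrices $Y_0=[y^1\cdots y^L]\in\mathbb R^{n\times L}$ and $W_t=[w_t^1\cdots w_t^L]\in\mathbb R^{m\times L}$ for $t<T$. Their entries are i.i.d., with an even density bounded by $c\exp(-y^2/c)$. Centred uniform and Gaussian dithers are included. Throughout, the amplitudes satisfy
$$0<\sqrt h\,\delta_u\le\delta_x\le\delta_u.\tag{2}$$
The following is Algorithm 2 of [1], with the state dither applied at $t=0$ only.

> **Algorithm 1.** For $k=0,1,\dots$
>
> **Step L1.** Run the plant from $x_{\rm init}$ with input $u^k$ and record the states $\bar x$. This is the projection step. For $i=1,\dots,L$, run it from $x_{\rm init}+\delta_xy^i$ with input $u^k+\delta_uw^i$ and record $x^i$. Let $X_t$ have columns $x^i_t-\bar x_t$.
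>
> **Step L2.** Set $[\hat A_t\ \ \hat B_t]=X_{t+1}\begin{bmatrix}X_t\\ \delta_uW_t\end{bmatrix}^\dagger$.
>
> **Step O1.** Minimize the second-order Taylor polynomial of $\ell$ at $(\bar x,u^k)$ subject to $\Delta x_{t+1}=\hat A_t\Delta x_t+\hat B_t\Delta u_t$, $\Delta x_0=0$.
>
> **Step O2.** Set $u^{k+1}=u^k+\gamma\Delta u$.

The *paired* variant uses classical central differences. Each dithered run is repeated with $(-y^i,-w^i)$, and the columns of $X_t$ become $(x_t^{i,+}-x_t^{i,-})/2$.

### B. Main results

Define
$$e=\begin{cases}\delta_x+\kappa\dfrac{\delta_u^2}{\delta_x}+\dfrac{\sigma}{\delta_u\sqrt h}&\text{for Algorithm 1},\\[3mm] \delta_u^2+\dfrac{\sigma}{\delta_u\sqrt h}&\text{for the paired variant}.\end{cases}\tag{3}$$
Let $\varepsilon=e$ if $L\ge n+m+2$, and $\varepsilon=e\sqrt{\log(1/h)}$ if $L=n+m+1$.

**Theorem 1 (Mesh-independent accuracy).** Let Assumptions 1 and 2 and condition (2) hold, with $L\ge n+m+1$. For the paired variant, let Assumption 3 hold too. There is $C=C(n,m,L,c)$ such that, if $h$, $\gamma>0$ and $\|u^0-u^\star\|$ are at most $1/C$, then for all $k\ge0$ and $s\ge1$,
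$$\|u^k-u^\star\|\le C(1-\gamma/C)^k\|u^0-u^\star\|+Cs\varepsilon$$
with probability at least $1-C\gamma^{-1}s^{-1/16}-Ck\varepsilon^{1/16}$.

We have not optimized the exponent $1/16$. For fixed $\gamma$ and $\varepsilon\to0$, the error is $O_p(\varepsilon)$ after $O(\log(1/\varepsilon))$ iterations. For $L\ge n+m+2$, three tunings give the following orders of $\varepsilon$.

| | $\sigma=0$, $\delta_x=\delta_u=\delta$ | $\sigma=0$, $\delta_u=\delta$, $\delta_x=\delta\sqrt h$ | $\delta_u=\sqrt{\sigma/h}$, $\delta_x=\sqrt\sigma$ |
|---|---|---|---|
| Control-affine, $\kappa=O(h)$ | $\delta$ | $\delta\sqrt h$ | $\sqrt\sigma$ |
| $\kappa$ of order one | $\delta$ | $\delta/\sqrt h$ | $\sqrt\sigma/h$ |
| Paired variant | $\delta^2$ | $\delta^2$ | $\sqrt\sigma+\sigma/h$ |

In the middle column, a control-affine problem is solved exactly in the limit $h\to0$, however large the fixed amplitude $\delta$ is. In the last column, the input dither diverges and the control-affine bound is unaffected.

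We next show that the entry $\delta/\sqrt h$ is sharp. Along the undisturbed trajectory $(x,u)$, let $A_t=\partial_xF_t$ and $B_t=\partial_uF_t$. Define the costate by
$$\lambda_T=\nabla\ell_T,\qquad\lambda_t=h\nabla_x\ell_t+(I+hA_t)^\top\lambda_{t+1},$$
and set
$$\varphi_t=\frac12\lambda_{t+1}^\top\sum_{l=1}^m\frac{\partial^2F_t}{\partial u_l^2},\qquad\psi_j=h\sum_{j<t<T}\varphi_t,\qquad\mathcal D(u)=\Big(h\sum_{j<T}|B_j|^2\psi_j^2\Big)^{1/2}.\tag{4}$$

**Theorem 2 (Price of input curvature).** Consider Algorithm 1 with standard Gaussian dithers, $\sigma=0$ and $L\ge n+m+2$. Let Assumptions 1–3 and condition (2) hold, and suppose $\mathcal D(u^\star)\ge1/c$. Put
$$\rho=\delta_u^2/\delta_x,\qquad\theta=\delta_x/\delta_u.$$
For every $p\in(0,1)$ there is $c_p>0$, depending only on $p,n,m,L,c$, with the following property. If $\rho$, $\theta$ and $\|u^k-u^\star\|$ are at most $c_p$, then for every $\gamma>0$,
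$$\mathbb P\big(\|u^{k+1}-u^\star\|\ge c_p\gamma\rho\ \big|\ u^k\big)\ge1-p .$$

Since $\delta_x=\rho\theta^2$, Theorem 1 gives $\varepsilon\le C\rho$ in this regime. The two theorems thus match at a fixed stepsize. There is no conflict with [1], whose bound presupposes a fixed limit on the condition number.

**Proposition 1 (Disturbance floor).** There are absolute constants $c,C$ such that the following holds for all $T\ge2$, $N\ge1$ and $0<\sigma\le1/C$. There are two scalar problems with the same cost that satisfy Assumptions 1 and 2 with $\kappa=0$ and $\|u^\star\|\le C\sqrt\sigma$. Every method using $N$ runs, with arbitrary adaptive inputs and initial states, misses $u^\star$ on one of them by at least $\sqrt\sigma N^{-1/4}/C$ with probability at least $3/8$.

**Remark 2.** The simulation in [1] uses $L=n+m+1$, $h=0.01$, $\delta_u=0.1$ and $\delta_x=0.01=\delta_u\sqrt h$, which is the scaling of the middle column. Its input dither is not centred and its gains change between iterations, so Theorem 1 does not apply to it literally.

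## IV. Algorithm Analysis

We first bound the error in the identified input-to-state map, and then compute its leading term. Throughout, Assumptions 1 and 2 and condition (2) hold, $L\ge n+m+1$ and $h\le1/C$. We fix an iterate $u$ with $\|u-u^\star\|\le1/c$, and $x$ is its undisturbed state sequence.

### A. Accuracy of the identified model

Let $\Phi_0=I$ and $\Phi_{t+1}=(I+hA_t)\Phi_t$. The linearized input-to-state map is
$$(Gv)_t=h\sum_{j<t}\Phi_t\Phi_{j+1}^{-1}B_jv_j.$$
Let $\hat G$ be the input-to-state map of the identified model, and put
$$d=\sup_{\|v\|=1}\|(\hat G-G)v\|_\infty+\|\bar x-x\|_\infty .$$
After eliminating the states, Step O1 minimizes $\langle\hat g,v\rangle+\frac12\langle v,\hat Hv\rangle$ with $\hat H$ self-adjoint, so $\Delta u=-\hat H^{-1}\hat g$. Let $g=\nabla J(u)$ and $H$ be the corresponding quantities for $(x,G)$.

**Lemma 1.** The quantities $\|x\|_\infty$, $|\Phi_t|$, $|\Phi_t^{-1}|$, $|\lambda_t|$, $\|g\|$, $\|H\|$ and $\|\nabla^2J(u)\|$ are at most $C$. If $d\le1$, then $I/c\preceq\hat H\preceq CI$ and $\|\hat g-g\|\le Cd$. If also $\sigma=0$, then $\|\hat H-H\|\le Cd$.

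The proof is in Appendix A. The next lemma describes a single regression, using the classical partitioned form of least squares.

**Lemma 2.** Let $Y\in\mathbb R^{n\times L}$ have rank $n$, let $\Pi$ be the orthogonal projector onto $\ker Y$, and let $W$ be distributed as $W_t$. Almost surely,
$$\begin{bmatrix}Y\\W\end{bmatrix}^\dagger=[P\ \ Q],\qquad Q=(W\Pi)^\dagger,\quad P=(I-QW)Y^\dagger .$$
In particular, $P$ and $|Q|$ are even functions of $W$. For $j\ge0$ and $y>0$,
$$\mathbb E\big[(1+|W|)^j\mathbf 1\{|Q|\ge y\}\big]\le C_j\,y^{-(L-n-m+1)}.\tag{5}$$
If $W=[w^1\cdots w^L]$ is standard Gaussian, then for every symmetric $Z\in\mathbb R^{m\times m}$,
$$\mathbb E\sum_i(w^{i\top}Zw^i)P_{i,\cdot}=(\operatorname{tr}Z)\,\Gamma(Y),\qquad\Gamma(Y):=\sum_i\Big(1-\frac{2\Pi_{ii}}{L-n}\Big)(Y^\dagger)_{i,\cdot}.\tag{6}$$

The proof is in Appendix B. Now let $Y_t=X_t/\delta_x$. Its linear approximation is
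$$Y_t^{\rm lin}=\Phi_t(Y_0+S_t),\qquad S_t=\frac{h\delta_u}{\delta_x}\sum_{j<t}\Phi_{j+1}^{-1}B_jW_j .$$
For $r\ge1$, define $\mathcal K_r=\{Y:|Y|\le r,\ s_{\min}(Y)\ge1/r\}$.

**Lemma 3.** With probability at least $1-Cr^{-1/2}$, we have $Y_t^{\rm lin}\in\mathcal K_r$ for all $t\le T$.

The proof is in Appendix C. The central estimate follows.

**Lemma 4.** Consider Algorithm 1, or its paired variant under Assumption 3. If $r\ge1$ and $r^8\varepsilon\le1/16$, then with probability at least $1-Cr^{-1/2}$,
$$Y_t\in\mathcal K_{2r}\ \text{ and }\ |Y_t-Y_t^{\rm lin}|\le r^7\varepsilon\quad\text{for all }t\le T,\qquad d\le Cr^7\varepsilon .$$

The proof is in Appendix D. The mechanism is a cancellation in time. Even for a control-affine plant, the mixed derivative $\partial^2_{xu}F$ causes an error of order $\delta_u$ in each estimate of $A_t$. This error is odd in $W_t$, because $P$ is even. It therefore enters the transition matrix as a martingale, with total size $\delta_u\sqrt h\le\delta_x$.

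### B. The contribution of input curvature

The remainder due to $\partial^2_{uu}F$ is even in the dither, so it does not cancel. In the next two lemmas we consider a sequence of instances satisfying the hypotheses of Theorem 2, with the same $n,m,L,c$ and with
$$\rho\to0,\qquad\theta\to0,\qquad\|u-u^\star\|\to0.\tag{7}$$
By (2), also $h\le\theta^2\to0$.

**Lemma 5.** For deterministic $v$ with $\|v\|=1$,
$$\frac{\langle\hat g-g,v\rangle}{\rho}=\Theta+o_p(1),\qquad\Theta:=h\sum_{t<T}\varphi_t\,\Gamma(Y_0+S_t)\,\Phi_t^{-1}(Gv)_t .$$

**Lemma 6.** The vectors $v$ can be chosen so that, along a subsequence, $\Theta$ converges in law to a random variable without atoms.

The proofs are in Appendices E and F.

### C. Proof of Theorem 1

*I) Perturbed descent.* Let $V=J-J(u^\star)$. On the ball of Assumption 2,
$$\frac{\|u-u^\star\|^2}{2c}\le V(u)\le C\|u-u^\star\|^2,\qquad\|g\|^2\ge\frac2cV(u).\tag{8}$$
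Let $\mathcal U$ be the subset of this ball where $V\le1/(8c^3)$. Its points are within $1/(2c)$ of $u^\star$, and it contains $u^0$.

Suppose $u\in\mathcal U$ and $d\le1$. For small $\gamma$, Lemma 1 shows that $u^+=u-\gamma\hat H^{-1}\hat g$ stays in the ball. With $\|v\|_*^2=\langle v,\hat H^{-1}v\rangle$, Taylor's formula gives
$$V(u^+)\le V(u)+\frac\gamma2\big(\|\hat g-g\|_*^2-\|g\|_*^2-\|\hat g\|_*^2\big)+C\gamma^2\|\hat g\|_*^2 .$$
For $\gamma\le1/C$, Lemma 1 and (8) yield
$$V(u^+)\le qV(u)+C_2\gamma d^2,\qquad q=1-\gamma/C_1.\tag{9}$$
Hence there is a constant $d_0\in(0,1/16]$ such that $d\le d_0$ implies $u^+\in\mathcal U$.

*II) Tail of one step.* Taking $r=s^{1/8}$ in Lemma 4 gives
$$\mathbb P(d>s\varepsilon)\le Cs^{-1/16},\qquad1\le s\le1/(16\varepsilon).\tag{10}$$
Indeed, $Cr^7\le r^8$ for large $r$, and (10) is trivial for bounded $r$.

*III) Iteration.* We may assume $k\ge1$ and $\varepsilon\le d_0$, since otherwise the claim is trivial. For $j<k$, let $s_j=sq^{-(k-1-j)/4}$ and let $d^{(j)}$ be the value of $d$ at iteration $j$. Each iteration uses fresh randomness. By (10), the probability that some $j<k$ has both $u^j\in\mathcal U$ and $d^{(j)}>\min(s_j\varepsilon,d_0)$ is at most
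$$C\sum_{j<k}\big(s_j^{-1/16}+\varepsilon^{1/16}\big)\le C\gamma^{-1}s^{-1/16}+Ck\varepsilon^{1/16}.$$
Outside this event all iterates up to $u^k$ lie in $\mathcal U$, and (9) gives
$$V(u^k)\le q^kV(u^0)+C_2\gamma s^2\varepsilon^2\sum_{i\ge0}q^{i/2}\le q^kV(u^0)+Cs^2\varepsilon^2 .$$
The claim follows from (8). $\square$

### D. Proof of Theorem 2

Suppose the claim fails for some $p$. Then there is a sequence of instances satisfying (7) such that, in the $j$-th instance, $\|u^+-u^\star\|<\gamma\rho/j$ with probability greater than $p$.

Choose $v$ and a subsequence as in Lemma 6. By Lemmas 1 and 4, $\|\hat H-H\|=O_p(\rho)$ and $\|\hat g\|=o_p(1)$. Therefore
$$H\hat H^{-1}\hat g=\hat g+(H-\hat H)\hat H^{-1}\hat g=\hat g+o_p(\rho).$$
Lemma 5 now gives
$$\frac{\langle Hv,u^+-u^\star\rangle}{\gamma\rho}=\frac{\langle Hv,u-u^\star\rangle-\gamma\langle v,g\rangle}{\gamma\rho}-\Theta+o_p(1).$$
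The first term on the right is deterministic. The left side is at most $C/j$ in absolute value with probability greater than $p$. So $\Theta$ lies in deterministic intervals of vanishing length with probability at least $p-o(1)$. This is impossible, because by Lemma 6 and Pólya's theorem its distribution functions converge uniformly to a continuous one. $\square$

## V. Analytical Example

Let $n=m=1$, $x_{\rm init}=0$, $\sigma=0$, and $F(x,u)=u+\frac14(1-\cos u)$, with costs
$$\ell_t=\tfrac12x^2+\tfrac12(u+1)^2,\qquad\ell_T=\tfrac12(x-1)^2.\tag{11}$$
At $u=0$ we have $x_t=0$, $B_t=1$ and $\lambda_t=-1$, so $u^\star=0$ is stationary. For $\|u\|\le1/4$ we have $|x_t|\le5/16$ and $|\lambda_t|\le2$, which gives $\nabla^2J\succeq I/2$. Finally, $\varphi_t=-1/8$ at $u^\star$, so $\mathcal D(u^\star)\to1/(8\sqrt3)$ as $h\to0$. All assumptions hold uniformly for small $h$.

Take $L=4$, Gaussian dithers, a fixed small $\gamma$, and
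$$\delta_u=\rho\sqrt h,\qquad\delta_x=\rho h,$$
with $\rho$ small and fixed. Both amplitudes vanish with $h$. Nevertheless, by Theorems 1 and 2, the error at the end of the transient is of order exactly $\rho$ with high probability on every sufficiently fine mesh.

Theorem 1 offers two remedies. Increasing $\delta_x$ to $\delta_u$ reduces the error to $O_p(\rho\sqrt h)$. Keeping both amplitudes and pairing the experiments reduces it to $O_p(\rho^2h)$.

## VI. Conclusions

Near a uniformly strongly convex minimum, DATA-DRIVEN PRONTO admits a mesh-independent error bound with a fixed number of experiments. Curvature in the input determines how the dithers can be scaled. Control-affine plants tolerate large input dithers and diverging condition numbers. For nondegenerate non-affine plants, the regression attributes the rectified dither to the state Jacobian, and pairing the experiments removes this error.

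The analysis needs $\delta_x\ge\delta_u\sqrt h$, so it does not cover experiments that all start from exactly the same state. It also leaves out measurement noise and gains learned during the iteration.

## VII. Appendix

Put $\omega_t=1+|u_t|$. Since $\|u\|\le c+1$, we have $h\sum_t\omega_t^2\le C$ and $h\omega_t\le C\sqrt h$.

### A. Proof of Lemma 1

The discrete Gronwall inequality bounds $x$. Hence $|A_t|\le C\omega_t$, $|\nabla\ell_t|\le C\omega_t$, and $h|A_t|\le1/2$ for small $h$. Gronwall's inequality then bounds $\Phi_t$, $\Phi_t^{-1}$ and $\lambda_t$, and gives $\|Gv\|_\infty\le C\|v\|$.

Writing $D$ for the differential,
$$\langle\hat g,v\rangle=D\ell(\bar x,u)(\hat Gv,v),\qquad\langle v,\hat Hv\rangle=D^2\ell(\bar x,u)[(\hat Gv,v)]^2,$$
and the same formulas hold for $g,H$ with $(x,G)$. The claims about these four objects follow from $I/c\preceq\nabla^2\ell_t\preceq cI$ and Cauchy–Schwarz. For the last claim, note that $\bar x=x$ when $\sigma=0$.

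Finally, with $z=Gv$,
$$\langle v,\nabla^2J\,v\rangle=\langle v,Hv\rangle+h\sum_t\lambda_{t+1}^\top D^2F_t[(z_t,v_t)]^2 .$$
The last term is bounded by $Ch\sum_t(\omega_t|z_t|^2+|v_t|^2)\le C\|v\|^2$. $\square$

### B. Proof of Lemma 2

*I) A small-ball bound.* Let $\Xi\in\mathbb R^{l\times L}$ have i.i.d. dither entries. Let $\Xi_0$ be a fixed matrix and $\Pi'$ an orthogonal projector of rank $l'\ge l$. We claim
$$\mathbb E\big[(1+|\Xi|)^j\mathbf 1\{s_{\min}((\Xi+\Xi_0)\Pi')\le y\}\big]\le C_j\,y^{l'-l+1}.\tag{12}$$
The density of $\Xi$, multiplied by $(1+|\Xi|)^j$, is at most $C_j$ times the density of a matrix with i.i.d. $\mathcal N(0,c)$ entries. It suffices to bound the probability for that Gaussian matrix.

We use the standard row-distance argument. If $s_{\min}\le y$, some row is within $\sqrt l\,y$ of the span of the others. Given the other rows, choose an $(l'-l+1)$-dimensional subspace of the range of $\Pi'$ orthogonal to them. The component of the remaining row in this subspace has bounded density. This proves (12).

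*II) The pseudoinverse.* Taking $l=m$ and $l'=L-n$ gives (5), and shows that $W\Pi$ has rank $m$ almost surely. Then $YQ=0$, $WQ=I$, $YP=I$ and $WP=0$. The columns of $P$ and $Q$ lie in the span of the rows of $Y$ and $W$. Hence $[P\ Q]$ is the pseudoinverse.

*III) The Gaussian mean.* The matrices $W_\perp=W\Pi$ and $W_\parallel=W(I-\Pi)$ are independent, and $P=Y^\dagger-QW_\parallel Y^\dagger$. All terms below are integrable by (5). The part $Y^\dagger$ contributes $(\operatorname{tr}Z)\sum_i(Y^\dagger)_{i,\cdot}$ to (6).

In the other part, terms of odd degree in $W_\parallel$ have mean zero. Only the cross term $2w_\perp^{i\top}Zw_\parallel^i$ remains. Averaging over $W_\parallel$ turns this part into
$$-2\sum_i\mathbb E\big[(QZW_\perp)_{ii}\big](Y^\dagger)_{i,\cdot}.$$
The matrix $\mathbb E[QZW_\perp]$ is supported on $\ker Y$ and commutes with its orthogonal transformations. Its trace is $\operatorname{tr}Z$, because $W_\perp Q=I$. It therefore equals $(\operatorname{tr}Z)\Pi/(L-n)$, which proves (6). $\square$

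### C. Proof of Lemma 3

By (2), the increments of $S_t$ are independent, centred and bounded by $C\sqrt h|W_t|$. Burkholder's inequality gives, for $q\ge2$,
$$\mathbb E\max_{j\le l\le t}|S_l-S_j|^q\le C_q\,(h(t-j))^{q/2}.\tag{13}$$
In particular, $\max_t|Y_t^{\rm lin}|\le r$ except with probability $C/r$.

Fix $y\in(0,1]$ and group the indices $t$ by the value of $\lfloor thy^{-5/2}\rfloor$. This gives at most $2y^{-5/2}$ blocks. At the first index of a block, (12) applied to $Y_0$, conditionally on $S_t$, gives
$$\mathbb P\big(s_{\min}(Y_0+S_t)\le2y\big)\le Cy^{L-n+1}\le Cy^3 .$$
By (13) with $q=12$, the probability that $S$ moves by more than $y$ within the block is at most $Cy^{15}/y^{12}=Cy^3$.

A union bound shows that $\min_ts_{\min}(Y_0+S_t)\ge y$ except with probability $Cy^{1/2}$. Take $y=C/r$ and use the bound on $\Phi_t^{-1}$. For bounded $r$ the statement is trivial. $\square$

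### D. Proof of Lemma 4

*I) Localization.* Define
$$\Psi_t(z,v)=F_t(x_t+z,u_t+v)-F_t(x_t,u_t)-A_tz-B_tv .$$
Expanding first in $v$ and then in $z$ gives, for $|z|\le1$,
$$\Psi_t(z,v)=\big(\partial_uF_t(x_t+z,u_t)-B_t\big)v+\Psi_t',\qquad|\Psi_t'|\le C\omega_t|z|^2+\tfrac\kappa2|v|^2,\tag{14}$$
where the coefficient of $v$ is at most $c|z|$. The deviation from $x$ of a run with input $u+v$ satisfies
$$z_{t+1}=(I+hA_t)z_t+hB_tv_t+h\Psi_t(z_t,v_t)+\sigma\sqrt h\,\xi_t.\tag{15}$$
In either variant, define the residual $R_t$ by
$$X_{t+1}=(I+hA_t)X_t+h\delta_uB_tW_t+hR_t .$$

Let $\mathcal F_t$ be generated by $Y_0$ and by the dithers and disturbances at times before $t$ in all runs of the iteration. Let $\nu_t$ be $1+|W_t|$ plus the sum of $|\xi_t|$ over these runs. Put
$$z^0=\bar x-x,\qquad D_0=I,\qquad D_t=\Phi_t^{-1}\hat A_{t-1}\cdots\hat A_0.$$
In the paired variant, let $\bar z^i=(x^{i,+}+x^{i,-})/2-x$.

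Let $\tau$ be the first time at which one of the conditions
$$Y_t\in\mathcal K_{2r},\qquad|D_t-I|\le\tfrac12,\qquad|z_t^0|\le r\sigma,\qquad\max_i|\bar z_t^i|\le r^3e\quad\text{(paired only)}\tag{16}$$
fails, and let $\tau=T$ if none fails. This is a stopping time.

By (2) and (3), $\sigma\le e\delta_x$. Also $\delta_x\le e$ for Algorithm 1, and $\delta_x\le\delta_u\le\sqrt e$ for the paired variant. Since $r^8e\le1/16$, every run has $|z_t|\le1$ for $t<\tau$.

Gronwall's and Doob's inequalities, applied to (15) with $v=0$, give $\mathbb E\max_{t\le\tau}|z_t^0|\le C\sigma$. For a pair, average the two copies of (15). The terms $\pm hB_tv_t$ cancel, and for $t<\tau$ both values of $\Psi_t$ are at most $C\omega_t(|\bar z_t^i|+r^2\delta_u^2\nu_t^2)$. Since $\bar z_0^i=0$, the same inequalities give $\mathbb E\max_{t\le\tau}|\bar z_t^i|\le Cr^2e$. By Markov's inequality, the last two conditions in (16) hold up to and including $\tau$, except with probability $C/r$.

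*II) Splitting the residual.* We claim that for $t<\tau$,
$$R_t=M_t+E_t,\qquad|M_t|\le C\omega_tr^4\nu_t^4\,e\delta_u,\qquad|E_t|\le C\omega_tr^4\nu_t^4\,e\delta_x.\tag{17}$$
Here $M_t$ is *odd*: given $\mathcal F_t$, it changes sign when $W_t$ and all disturbances at time $t$ change sign.

For Algorithm 1, the $i$-th column of $R_t$ is
$$\Psi_t(z_t^i,\delta_uw_t^i)-\Psi_t(z_t^0,0)+\sigma(\xi_t^i-\xi_t^0)/\sqrt h,$$
where $z^i=x^i-x$ and $|z_t^i|,|z_t^0|\le3r\delta_x$. Assign to $M_t$ the disturbances and the term of (14) that is linear in $v$. Then
$$|M_t|\le C(r\delta_x\delta_u+\sigma/\sqrt h)\nu_t,\qquad|E_t|\le C(\omega_tr^2\delta_x^2+\kappa\delta_u^2\nu_t^2),$$
which implies (17).

For the paired variant, let $X_t^i$ be the $i$-th column of $X_t$. The $i$-th column of $R_t$ is $\chi(X_t^i,\delta_uw_t^i)+\sigma(\xi_t^{i,+}-\xi_t^{i,-})/(2\sqrt h)$, where
$$\chi(z,v)=\tfrac12\big[\Psi_t(\bar z_t^i+z,v)-\Psi_t(\bar z_t^i-z,-v)\big].$$
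The function $\chi$ is odd and $\mathcal F_t$-measurable. Its derivative is the average of $D\Psi_t$ at two points symmetric about $(\bar z_t^i,0)$, and $D\Psi_t(0,0)=0$. For $|z|\le2r\delta_x$ and $|v|\le\delta_u\nu_t$, Assumption 3 therefore gives
$$|D\chi(z,v)|\le C\omega_t(1+|v|)\big(|\bar z_t^i|+|z|^2+|v|^2\big)\le C\omega_tr^3\nu_t^3e .$$
Assign $\chi(0,\delta_uw_t^i)$ and the disturbances to $M_t$. The mean value theorem gives (17).

*III) Regression errors.* For $t<\tau$, let $P_t,Q_t$ be given by Lemma 2 for $(Y_t,W_t)$. Then
$$\hat A_t=I+h(A_t+a_t),\quad\hat B_t=h(B_t+b_t),\qquad a_t=\frac{R_tP_t}{\delta_x},\quad b_t=\frac{R_tQ_t}{\delta_u},\tag{18}$$
and $|P_t|\le2r\nu_t(1+|Q_t|)$.

Let $\iota_t=\mathbf 1\{t<\tau,\ |Q_t|\le r/\sqrt h\}$. The exponent in (5) is at least $2$. Hence $\iota_t=1$ for all $t<\tau$, except with probability $CTh/r^2=C/r^2$. Integrating (5) up to $r/\sqrt h$ gives
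$$\mathbb E\big[\iota_t\nu_t^{10}(1+|Q_t|)^2\big]\le Cr^2(\varepsilon/e)^2 .$$
The logarithm in $\varepsilon$ arises here when $L=n+m+1$. Together with (17) and $\delta_x\le\delta_u$, this yields
$$\mathbb E[\iota_t|M_tP_t|^2]\le C\omega_t^2r^{12}\varepsilon^2\delta_u^2,\qquad\mathbb E[\iota_t|E_tP_t|^2]\le C\omega_t^2r^{12}\varepsilon^2\delta_x^2,\qquad\mathbb E[\iota_t|b_t|^2]\le C\omega_t^2r^{12}\varepsilon^2.\tag{19}$$

*IV) Averaging in time.* For $t\le\tau$,
$$D_t-I=h\sum_{j<t}\Phi_{j+1}^{-1}a_j\Phi_jD_j,\qquad\Phi_t^{-1}(Y_t-Y_t^{\rm lin})=\frac h{\delta_x}\sum_{j<t}\Phi_{j+1}^{-1}R_j.\tag{20}$$
Insert $\iota_j$ in each summand and split $R_j$ by (17). The matrix $D_j$ is $\mathcal F_j$-measurable, and it is bounded when $j<\tau$. Since $\iota_jP_j$ is even and $M_j$ is odd, the terms containing $M_j$ are martingale differences.

By Doob's inequality and (19), the expected maximum of the martingale part of the first sum is at most
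$$Cr^6\varepsilon\,\frac{\delta_u}{\delta_x}\Big(h^2\sum_j\omega_j^2\Big)^{1/2}\le Cr^6\varepsilon\,\frac{\delta_u\sqrt h}{\delta_x}\le Cr^6\varepsilon .$$
The terms containing $E_j$ have expected absolute sum at most $Cr^6\varepsilon\,h\sum_j\omega_j\le Cr^6\varepsilon$. The second sum in (20) obeys the same bounds, directly from (17).

By Markov's inequality, except with probability $C/r$,
$$\max_{t\le\tau}|D_t-I|,\qquad\max_{t\le\tau}|Y_t-Y_t^{\rm lin}|,\qquad\Big(h\sum_{t<\tau}|b_t|^2\Big)^{1/2}$$
are all at most $r^7\varepsilon\le1/(16r)$. On the intersection with the events of Step I and Lemma 3, no condition in (16) fails at $\tau$. Hence $\tau=T$.

Finally,
$$(\hat Gv)_t=h\sum_{j<t}\Phi_tD_tD_{j+1}^{-1}\Phi_{j+1}^{-1}(B_j+b_j)v_j .$$
Cauchy–Schwarz and $\|z^0\|_\infty\le r\sigma\le r\varepsilon$ give $d\le Cr^7\varepsilon$. $\square$

### E. Proof of Lemma 5

Here $\varepsilon\le C\rho$, $\delta_u=\rho\theta$ and $\delta_x=\rho\theta^2$. Fix $r$, and multiply the $t$-th term of each sum below by the $\mathcal F_t$-measurable indicator of $\{Y_t\in\mathcal K_{2r}\}$. By Lemma 4, far enough along the sequence this changes nothing outside an event of probability $Cr^{-1/2}$. It thus suffices to work with constants depending on $r$. Since $L\ge n+m+2$, (5) bounds the conditional moments of $\nu_t^j(1+|Q_t|)^2$ without truncation.

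Let $\Xi_t$ have columns $\frac12\partial^2_{uu}F_t[w_t^i,w_t^i]$. We have $|\Psi_t(z,v)-\Psi_t(z,0)-\Psi_t(0,v)|\le c|z||v|$. Together with Assumption 3, this gives
$$|R_t-\delta_u^2\Xi_t|\le C_r\omega_t\nu_t^4(\delta_x^2+\delta_x\delta_u+\delta_u^3)\le C_r\omega_t\nu_t^4\,\delta_x\rho\theta .$$
By (18),
$$h\sum_t|a_t-\rho\,\Xi_tP_t|=O_p(\rho\theta),\qquad h\sum_t|a_t|=O_p(\rho),\qquad\Big(h\sum_t|b_t|^2\Big)^{1/2}=O_p(\rho\theta).$$

The sequence $(\hat G-G)v$ solves the true linearized dynamics with forcing $h(a_t(\hat Gv)_t+b_tv_t)$. Summation by parts against the costate, and then $d=O_p(\rho)$, give
$$\langle\hat g-g,v\rangle=h\sum_t\lambda_{t+1}^\top\big(a_t(\hat Gv)_t+b_tv_t\big)=\rho\,h\sum_t\lambda_{t+1}^\top\Xi_tP_t(Gv)_t+o_p(\rho).$$
The summands on the right have bounded second moments. By (6), their conditional means given $\mathcal F_t$ are $\varphi_t\Gamma(Y_t)(Gv)_t$. Replacing them by these means changes the normalized sum by a martingale of size $O_p(\sqrt h)$.

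The function $\Gamma$ is uniformly continuous on $\mathcal K_{2r}$, so Lemmas 3 and 4 allow us to replace $Y_t$ by $Y_t^{\rm lin}$. Finally,
$$\Gamma(ZY)=\Gamma(Y)Z^{-1}\qquad\text{for invertible }Z\in\mathbb R^{n\times n},\tag{21}$$
so $\Gamma(Y_t^{\rm lin})=\Gamma(Y_0+S_t)\Phi_t^{-1}$. $\square$

### F. Proof of Lemma 6

*I) Choice of $v$.* Mark quantities at $u^\star$ with a star. Gronwall's inequality, Assumptions 1 and 3, and Cauchy–Schwarz show in turn that
$$\|x-x^\star\|_\infty,\quad h\sum_t|A_t-A_t^\star|,\quad\|\lambda-\lambda^\star\|_\infty,\quad h\sum_t|\varphi_t-\varphi_t^\star|,\quad\Big(h\sum_t|B_t-B_t^\star|^2\Big)^{1/2}$$
are at most $C\|u-u^\star\|$. Hence eventually $\mathcal D(u)\ge1/(2c)$.

Write $\zeta_t=\Phi_t^{-1}(Gv)_t$. The linear map
$$v\mapsto h\sum_t\varphi_t\zeta_t=h\sum_j\psi_j\Phi_{j+1}^{-1}B_jv_j\in\mathbb R^n$$
has rank at most $n$ and Hilbert–Schmidt norm at least $\mathcal D(u)/C$. We can therefore choose a unit vector $v$ with $|h\sum_t\varphi_t\zeta_t|\ge1/C$.

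*II) Passing to the limit.* Regard $\varphi$ as a step function on $[0,1]$, and interpolate $\zeta$ and $S$ linearly. The functions $\varphi$ are uniformly bounded, and the functions $\zeta$ are uniformly $\frac12$-Hölder. The processes $S$ are tight by (13).

Along a subsequence, $\varphi$ converges weakly in $L^2$, $\zeta$ converges uniformly, and $S$ converges in law. Denote the limits by $\varphi(\cdot),\zeta(\cdot),S(\cdot)$. Then $\int_0^1\varphi\zeta\ne0$, and $S$ is almost surely $\frac25$-Hölder by Kolmogorov's criterion. By Skorokhod's representation we may assume that the processes $S$ converge uniformly almost surely, with $Y_0$ independent of all of them.

Fix such a limit path, and let
$$\Omega=\{Y:\operatorname{rank}(Y+S(t))=n\ \text{ for all }t\in[0,1]\}.$$
This set is open. If $Y_0=Y\in\Omega$, then $\Theta$ converges to
$$\Theta_\infty(Y)=\int_0^1\varphi(t)\,\Gamma(Y+S(t))\,\zeta(t)\,dt .$$
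The function $\Gamma$ is rational and has no poles at matrices of rank $n$. Since the path is compact, $\Theta_\infty$ is real analytic on $\Omega$.

*III) Absence of atoms.* The rank-deficient matrices form a finite union of manifolds of dimension at most $nL-(L-n+1)\le nL-4$. The path of $S$ is covered by $O(y^{-5/2})$ balls of radius $y$. Hence the complement of $\Omega$ has Hausdorff dimension at most $nL-3/2$. A closed set of codimension greater than one is Lebesgue-null and does not disconnect Euclidean space. So $\Omega$ is connected and has full measure.

For invertible $Z\in\mathbb R^{n\times n}$, (6) gives $\Gamma([Z\ \ 0])=(1,\dots,1)Z^{-1}$. By (21),
$$\lim_{y\to\infty}y\,\Theta_\infty\big(y[Z\ \ 0]\big)=(1,\dots,1)Z^{-1}\int_0^1\varphi\zeta .$$
This limit is finite, and it is nonzero for a suitable $Z$. Thus $\Theta_\infty$ is a nonconstant analytic function on a connected open set, and its level sets are Lebesgue-null. Since $Y_0$ has a density and is independent of $S$, the variable $\Theta_\infty(Y_0)$ has no atoms. $\square$

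### G. Proof of Proposition 1

We use Le Cam's two-point method [13]. Let $\beta=\sqrt\sigma N^{-1/4}$ and $x_{\rm init}=0$. Take the costs (11) and
$$F^\pm(x,u)=u\pm\tfrac14\beta^2\sin(x/\beta).$$
Assumption 1 holds with $\kappa=0$. For $\|u\|\le1/4$ we have $|x_t|\le1/2$ and $|\lambda_t|\le4$. Since $|\partial^2_{xx}F^\pm|\le1/4$, it follows that $I\preceq\nabla^2J^\pm\preceq CI$ on that ball.

At $u=0$ the gradients are
$$g_t^\pm=1-(1\pm h\beta/4)^{T-1-t}=\mp\beta v_t+O(\beta^2),\qquad v_t=h(T-1-t)/4,$$
and $1/C\le\|v\|\le1$. For small $\beta$, strong convexity gives stationary points $u^\pm$ with
$$\beta/C\le\|u^\pm\|\le C\beta,\qquad-\langle g^\pm,u^\pm\rangle\ge\|u^\pm\|^2 .$$
So Assumption 2 holds, and $\pm\langle v,u^\pm\rangle\ge\beta/C$. Hence $\|u^+-u^-\|\ge\beta/C$.

At any state and input, the two transition laws are Gaussian with variance $\sigma^2h$, and their means differ by at most $h\beta^2/2$. By the chain rule, the Kullback–Leibler divergence between the two laws of $N$ adaptive runs is at most $N\beta^4/(8\sigma^2)=1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. On one of the two plants, the output is therefore at least $\|u^+-u^-\|/2$ from the minimizer with probability at least $3/8$. $\square$
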